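# Heavy-Ball Hard Thresholding Pursuit Converges on Unmasked Fourier Magnitudes at Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recovery guarantees for Hard Thresholding Pursuit in sparse phase retrieval assume Gaussian sensing vectors, whereas a crystal supplies plain Fourier magnitudes. We prove guarantees for such data. The signal is real and lives on a periodic grid of $n$ points in dimension at most three. Its support is random with expected size $s$, where $\log^{20}n\le s\le cn$, and its amplitudes are i.i.d., sub-Gaussian and not concentrated near zero. One observes all but at most eight frequencies, or at least $s\log^4n$ random ones. For every step size $\alpha>0$ and momentum $\beta\ge0$, with high probability, the heavy-ball algorithm SPR-HBHTP converges linearly to the noise level from every equally sparse start in a ball of constant radius. If $\alpha+\beta<\sqrt\alpha$, and also for the sparse Fienup iteration, any fixed positive correlation with the signal suffices. For this the start must be normalized, have no dominant entries, and take its false atoms from an independent random set. The small constant $c$ depends on the fixed parameters. Initialization from the data alone is not addressed.

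**Keywords:** sparse phase retrieval; Fourier measurements; Heavy-Ball method; Hard Thresholding Pursuit; crystallography

**MSC:** 90C26; 65K05; 42A61

## 1. Introduction

A diffraction experiment records the moduli of the Fourier coefficients of a periodic density. If the density $x$ consists of atoms at a set $S$ of sites, one looks for it by solving

$$\min\ \|y-|Az|\|_2^2\quad\text{s.t.}\quad \|z\|_0\le |S|,\tag{1}$$

where $A$ is a Fourier matrix and $y$ holds the observed moduli.

Fast algorithms for (1) include SPR-HTP [1], SPARTA [2] and CoPRAM [3]. Li, Zhou, Sun and Tang [4] added momentum to SPR-HTP and obtained SPR-HBHTP. All four are analyzed for Gaussian $A$, and the conclusion of [4] asks how the method behaves in realistic situations. The parameters $(\alpha,\beta)=(2,0.7)$ selected by the experiments of [4] also lie outside the range of its theorems.

For Fourier data these iterations have a long history. The choice $(\alpha,\beta)=(1,0)$ is the sparse Fienup method [5]. Alternating phase assignment with peak picking is the basis of dual-space methods in crystallography [6]. With $(\alpha,\beta)=(2,0)$, the peaks are picked from the classical $2F_o-F_c$ map, whose rationale goes back to Luzzati and Main [7,8]. Their calculations use Wilson's Gaussian statistics [9] for one synthesis from a given partial model. They do not control later iterates, which depend on the data.

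Rigorous results are more limited. Pauwels et al. [10] prove convergence of Fienup methods to critical points. The algorithm of Jaganathan, Oymak and Hassibi [11] uses oversampled data and reaches sparsity $n^{1/2-\epsilon}$, or $n^{1/4-\epsilon}$ with noise. Ghosh and Rigollet [12] obtain local stability for symmetric signals up to sparsity $n/\log^5n$. For a known random support, Zhang and Zhang [13] prove generic local stability up to $n^{1-\epsilon}$, with quantitative bounds up to order $\sqrt n$. We know of no dimension-free basin of attraction for an iteration of this kind on unmasked Fourier data.

The Gaussian proofs do not transfer. The sparse perturbation $x(\cdot-a)-x(\cdot+a)$ changes no Fourier modulus to first order. Moreover, with full data the only randomness is the signal itself.

The contributions are as follows. They hold with high probability in the random model of Section 2.2, for $\log^{20}n\le s\le cn$.

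- Theorem 1 gives noise-robust linear convergence from a ball of constant radius, for all $\alpha>0$ and $\beta\ge0$.
- Theorem 2 gives convergence from arbitrarily weak fixed correlation, for the parameters and starts described in the abstract. For example, with equal atoms, a trial structure in which 1% of the atoms are right and the rest are random is refined to the signal.
- Both rest on Proposition 1, which makes Wilson's statistics, or the Salem–Zygmund theorem [14], uniform over vectors that depend on the signal.

Section 2 fixes the model, Section 3 contains the theorems and proofs, and Section 4 concludes.

## 2. Preliminary and Algorithms

### 2.1. Notations

Let $\mathbb G$ be a product of at most three cyclic groups, with $n$ elements. For a site $j\in\mathbb G$, let $\chi_j(\omega)$ be the value at $j$ of the character $\omega$. The Fourier transform of a vector is denoted by the corresponding capital letter: $Z=\sum_jz_j\chi_j$. We write $z_I$ for the restriction of $z$ to $I$, and $Z_I$ for its transform. Unmarked vector norms are Euclidean.

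Let $\mathbb G^*$ consist of the frequencies with $2\omega\ne0$. At most eight are excluded. Put

$$\operatorname{Av}V=\frac1n\sum_{\omega\in\mathbb G^*}V(\omega),\qquad \|V\|^2=\operatorname{Av}|V|^2 .$$

Then $\sum_j|\operatorname{Av}[V\chi_j]|^2\le\|V\|^2$, and $\|Z\|^2=(1-O(k/n))\|z\|^2$ for $k$-sparse $z$.

A *motion* is a map $\tau(j)=a\pm j$. The *copies* of $x$ are the vectors $\pm\tau x$. We put $\operatorname{sgn}a=a/|a|$ and let $\operatorname{sgn}0$ be any unimodular number. The standard complex Gaussian law is $\gamma$. A finite family has *complexity* $N\ge1$ if its cardinality is at most $(2+n/N)^N$.

### 2.2. Model and Algorithm

Fix a sub-Gaussian law $\mu$ on $\mathbb R$ with second moment one and $\mu([-a,a])=O(a)$. Gaussian amplitudes and equal atoms both qualify. Each site belongs to $S$ independently with probability $s/n$. On $S$ we set $x_j=\zeta_j/\sqrt s$ with independent $\zeta_j\sim\mu$, and $x_j=0$ elsewhere. Put $\tilde x=x-\mathbb Ex$, so that $\tilde X=X$ on $\mathbb G^*$. Throughout, $s\ge\log^{20}n$.

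For Theorem 2, fix $K\ge1$. Let $S_0$ contain each site independently with probability $Ks/n$, independently of $x$, and put $S'=S\cup S_0$.

The list $\Omega=(\omega_1,\dots,\omega_m)$ is either all of $\mathbb G^*$, or consists of $m\ge s\log^4n$ independent uniform draws from $\mathbb G^*$, independent of $x$ and $S_0$. The average over it is $\operatorname{Av}_\Omega$. For real $z$, put

$$(Az)_i=m^{-1/2}Z(\omega_i),\qquad A^Tv=\operatorname{Re}(A^*v),\qquad y=|Ax|+e .$$

*With high probability* means with probability tending to one as $n\to\infty$, uniformly in $\mathbb G$, $s$ and $m$ in the stated range.

**Algorithm 1** (SPR-HBHTP [4]). Given real $|S|$-sparse vectors $x^0,x^1$, repeat for $t\ge1$:

$$\begin{aligned}
v^t&=y\odot\operatorname{sgn}(Ax^t),\\
u^t&=x^t+\alpha A^T(v^t-Ax^t)+\beta(x^t-x^{t-1}),\\
S^{t+1}&=\text{the positions of the }|S|\text{ largest entries of }|u^t|,\\
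x^{t+1}&=\arg\min\{\|Az-v^t\|:\ z\text{ real},\ \operatorname{supp}z\subseteq S^{t+1}\}.
\end{aligned}$$

Ties are broken arbitrarily. For $t=0,1$, let $S^t$ be a set of size $|S|$ containing $\operatorname{supp}x^t$. The algorithm commutes with motions and with a change of sign.

## 3. Convergence Analysis

We begin with six lemmas. Since $\mathbb E|\tilde x_j|^q\le q!\,(C/n)(C/\sqrt s)^{q-2}$, Bernstein's inequality gives, for fixed $u$ and with probability at least $1-4e^{-D}$,

$$\Big|\sum_j\tilde x_ju_j\Big|\le C\big(\|u\|\sqrt{D/n}+\|u\|_\infty D/\sqrt s\big).\tag{2}$$

**Lemma 1.** *With high probability:*

*(i) $|S|/s$ and $\|x\|$ are within $s^{-1/3}$ of $1$, and $|S'|\le Cs$. Also $\|x_I\|^2\le C(k/s)\log(2+s/k)$ whenever $|I|\le k$.*

*(ii) For all $a\in[s^{-1/2},1]$, at most $Cas$ sites of $S$ have $|\zeta_j|\le a$.*

*(iii) $\|\tilde x\|_\infty\le s^{-1/2}\log n$. On $\mathbb G^*$, $|X|\le\log n$ and $|\sum_j\tilde x_j^2\chi_{2j}|\le s^{-1/2}\log n$.*

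*(iv) $\operatorname{Av}_\Omega|X|^4\le C$.*

**Proof of Lemma 1.** Chebyshev's inequality gives the first claims of (i), and also $\sum_{j\in S}e^{\zeta_j^2/C}\le Cs$. Jensen's inequality on $I$ then gives the last claim. Part (ii) is Chernoff's bound at dyadic $a$. Part (iii) follows from the sub-Gaussian tail, Bernstein's inequality and a union bound, since both sums have mean zero on $\mathbb G^*$.

For (iv), joint cumulants of order at least three of the values of $X$ are $O(s^{-1/2})$. The values $X(\omega)$ and $X(\omega')$ are uncorrelated unless $\omega'=\pm\omega$. Hence $\operatorname{Av}_\Omega|X|^4$ has bounded mean and variance $O(s^{-1/2})$. □

**Lemma 2** (Bourgain–Tzafriri [15]; see [16, Theorem 5]). *For every $\delta>0$ there is $c>0$ with the following property for large $n$. Let $M$ be an $n\times n$ matrix with norm at most $2$ and entries at most $\log^{-2}n$ in modulus. Let $R$ contain each index independently with probability at most $c$. Then $\|M_{R\times R}\|\le\delta$ with probability at least $1-1/n$.*

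This form follows from the moment bound in [16] by rescaling and Markov's inequality.

**Lemma 3.** *Fix $B\subseteq\mathbb G$. Let $\mathcal U$ be a family of vectors of norm at most one that has complexity $N$ and is determined by $x$ and $S_0$ outside $B$. Let $s/n$ be small enough. On the event of Lemma 1, and outside an event of probability $n^{-100}$, every $u\in\mathcal U$ satisfies:*

*(i) $u_{S'\cap B}$ is within $C(s/n)^{1/5}$ of a vector with at most $CN\log(2+s/N)$ nonzero entries;*

*(ii) $|\sum_{j\in B}\tilde x_ju_j|\le C\sqrt{N/s}\,\log(2+s/N)$.*

*Here $C$ depends only on $\mu$ and $K$.*

**Proof of Lemma 3.** Condition on the sites outside $B$. Put $p=s/n$, $D=N\log(2+n/N)\ge\log n$ and $k=\lceil C_1N\log(2+s/N)\rceil$ with $C_1$ large. Then $k\log(1/p)\ge C_1D/3$.

Call $j\in B$ large if $|u_j|^2>\sqrt p/k$. There are at most $k/\sqrt p$ large sites. The probability that $k$ of them lie in $S'$ is at most $(e(K+1)\sqrt p)^k\le e^{-C_1D/12}$.

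For the other sites, use Bernstein's inequality and (2), with failure probability $O(e^{-110D})$. They contribute at most $C(p+\sqrt p\,D/k)\le Cp^{2/5}$ to $\|u_{S'\cap B}\|^2$. They contribute at most $C(\sqrt{D/n}+p^{1/4}D/\sqrt{ks})\le C\sqrt{k/s}$ to the sum in (ii).

The large sites contribute to that sum at most $\max_{|I|\le k}\|x_I\|+(\sqrt s/n)(k/\sqrt p)^{1/2}$. Lemma 1(i) and a union bound over $\mathcal U$ finish the proof. □

The next lemma is a multiscale form of Maurey's sampling argument, as in [17,18]. A *level* is a number $L=2^i\eta$ with $i\ge0$. Put $N_{k,L}=\lceil kL^{-2}\log(2L/\eta)\rceil$.

**Lemma 4.** *Fix $d$ and $\eta\in(0,1/2]$. There are deterministic families $\mathcal P_{k,L}$ of complexity $C_{d,\eta}N_{k,L}$ with the following property. For every $k$-sparse $\mathbf h:\mathbb G\to\mathbb C^d$ of norm at most one, and every measure $\pi$ of mass at most one on the frequencies, there is a function $\mathbf P$ such that:*

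*(i) $\|\mathbf H-\mathbf P\|_{L^2(\pi)}\le C_d\eta(1+\|\mathbf H\|_{L^2(\pi)})$;*

*(ii) the nonzero values of $\mathbf P$ have modulus in $[\eta,5\sqrt k]$, and at most $C_{d,\eta}$ of them have modulus in any $[L,2L)$;*

*(iii) $\mathbf P\mathbf 1_{\{|\mathbf P|\ge L\}}\in\mathcal P_{k,L}$ for every level $L$.*

**Proof of Lemma 4.** The function $\mathbf H$ is a convex combination of $0$ and the $4dn$ functions $\pm\sqrt{2dk}\,b\chi_j$, where $b$ runs over a real orthonormal basis of $\mathbb C^d$. For each level $L\le\sqrt k$, let $\mathbf H_L$ be the mean of $C_{d,\eta}N_{k,L}$ independent samples from this combination. By Hoeffding's inequality, at each frequency,

$$\mathbb P(|\mathbf H_L-\mathbf H|>\eta L)\le(\eta/L)^4 .$$

At each frequency take the largest $L$ with $|\mathbf H_L|\ge L$. Let $\mathbf P$ be the point nearest to $\mathbf H_L$ in a fixed $\eta L$-net of the shell $\{L\le|a|\le5L\}$. Put $\mathbf P=0$ if there is no such $L$. This gives (ii). The function in (iii) is determined by the $\mathbf H_{L'}$ with $L'\ge L/5$, and counting multisets gives its complexity.

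Call $L\ge|\mathbf H|/4$ bad if $|\mathbf H_L-\mathbf H|>\eta L$. Suppose that no level is bad. Then either $\mathbf P=0$ and $|\mathbf H|<4\eta$, or the chosen level lies in $[|\mathbf H|/4,2|\mathbf H|]$. In both cases $|\mathbf H-\mathbf P|\le4\eta(1+|\mathbf H|)$.

If instead $L$ is the largest bad level, the chosen level is at most $8L$, and $|\mathbf H-\mathbf P|\le44L$. Thus $\mathbb E|\mathbf H-\mathbf P|^2\le C\eta^2(1+|\mathbf H|^2)$, and some outcome satisfies (i). □

We call the sets $\{\mathbf P=a\}$, $a\ne0$, *cells*. Those with $L\le|a|<2L$ belong to a fixed family of complexity $O(N_{k,L})$.

The following identities separate a signal from functions of itself. Random splitting for this purpose appears in Bourgain's work [19], and the products are those of Salem and Zygmund [14].

**Lemma 5.** *Let $\vartheta_j\in[-1,1]$, $\Theta=\sum_j\vartheta_j$ and $\Pi=\prod_j\cos\vartheta_j$. Let $B$ be a uniformly random subset of $\mathbb G$, let $\Theta_B$ be the sum over $B$, and put $V_B=e^{2i\Theta_{B^c}}$. For every set $J$,*

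$$\mathbb E_B[\mathbf 1_{\{J\subseteq B\}}V_B]=2^{-|J|}e^{i\Theta}\,\Pi\prod_{j\in J}(1-i\tan\vartheta_j).\tag{3}$$

*If $\sum\vartheta_j^2$ and $\sigma^2$ are bounded and $\epsilon=\max\vartheta_j^2+|\sum\vartheta_j^2-\sigma^2|$, then*

$$e^{i\Theta}-e^{-\sigma^2/2}=2i\int_0^1e^{(r^2-1/2)\sigma^2}\,\mathbb E_B[\Theta_Be^{2ir\Theta_{B^c}}]\,dr+O((1+|\Theta|)\epsilon).\tag{4}$$

**Proof of Lemma 5.** Identity (3) follows from independence and $(1+e^{2i\vartheta})/2=e^{i\vartheta}\cos\vartheta$. Apply it to $r\vartheta$ with $J=\{j\}$ and sum against $\vartheta_j$:

$$\mathbb E_B[\Theta_Be^{2ir\Theta_{B^c}}]=\tfrac12e^{ir\Theta-r^2\sigma^2/2}(\Theta-ir\sigma^2)+O((1+|\Theta|)\epsilon).$$

After multiplication by $2ie^{r^2\sigma^2}$, the main term is the $r$-derivative of $e^{ir\Theta+r^2\sigma^2/2}$. Integrate. □

**Lemma 6.** *For all $u\in\mathbb C$, $\big|\int|X|\operatorname{sgn}(X+u)\,d\gamma(X)\big|\le|u|/\sqrt2$.*

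**Proof of Lemma 6.** Condition on $|X|$. It suffices to show $M(a)\le a/\sqrt2$ for $a\ge0$, where $M(a)\ge0$ is the mean of $\operatorname{sgn}(a+w)$ over $|w|=1$.

For $a<1$, expanding $w(1+a/w)^{1/2}(1+aw)^{-1/2}$ gives

$$M(a)=\sum_{i\ge0}\binom{1/2}{i+1}\binom{-1/2}{i}a^{2i+1}.$$

The coefficients are positive, so $M(a)\le aM(1)=2a/\pi$. For $a>1$, the mean of $\operatorname{sgn}(a+w)^2$ is $1-a^{-2}$. By Cauchy–Schwarz, $M(a)^2\le1-1/(2a^2)\le a^2/2$. □

### 3.1. Uniform Gaussian Behavior

We shall use countably many events, each of which has high probability once $s/n$ is below a threshold of its own. One is the conclusion of Lemma 1. The others come from Lemmas 2 and 3 and Bernstein's inequality, applied to the families named in this subsection. They are taken for all sparsities and levels at once, and for rational accuracies and norm bounds.

A *typical sequence* is a deterministic sequence of instances, with $n$ increasing and $s/n\to0$, along which each of these events eventually holds. Suppose a statement with small thresholds $c,\varepsilon$ fails to have high probability for every choice of them. Then for each $i$ there is a counterexample with $c,\varepsilon\le1/i$ on which the first $i$ events hold. It therefore suffices to argue along typical sequences. From now on all vectors are sequences that may depend on the instance in any way, and we pass to subsequences freely.

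Some families depend on auxiliary parameters: a uniform subset $B$, a uniform $r\in[0,1]$, and $\xi\sim\gamma$. By Fubini's theorem and Markov's inequality, with high probability Lemma 3 fails only on a set of parameters of measure at most $n^{-50}$. This is the event we use. By Borel–Cantelli, for almost every $\xi$ the exceptional $(B,r)$ eventually have measure at most $n^{-20}$. They can be ignored, because all integrands are $O(n^2)$.

Write $\Theta=\operatorname{Re}(\bar\xi X)$ and $\kappa=e^{-|\xi|^2/4}$. A sequence $\Psi:\mathbb C^d\to\mathbb C$ is *tame* if $|\Psi(a)|\le C|a|^2$ and, for each $\delta>0$,

$$|\Psi(a)-\Psi(a')|\le\delta|a|^2+C_\delta|a-a'|^2 .$$

Examples are continuous functions with compact support away from $0$, and the functions $|a|^2b(a/|a|,\lambda|a|)\psi(|a|/L)$. Here $b$ and $\psi$ are fixed and continuous, with radial variables in $[0,\infty]$, while $\lambda,L>0$ are arbitrary sequences. For tame $\Psi$, Lemma 4(i) allows us to replace $\Psi(\mathbf H)$ by $\Psi(\mathbf P)$ with an $L^1$ error that vanishes as $\eta\to0$.

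**Lemma 7.** *Let $\mathbf h$ be bounded and $O(s)$-sparse, and let $\Psi$ be tame. For $\xi=0$ and for almost every $\xi$,*

$$(\operatorname{Av}_\Omega-\operatorname{Av})[\Psi(\mathbf H)e^{i\Theta}]\to0 .$$

*In particular, $\mathbf H$ has the same limit laws under both averages, and*

$$\operatorname{Re}\langle Aw,Ah\rangle=\langle w,h\rangle+o(1)\tag{5}$$

*for real, bounded, $O(s)$-sparse $w,h$.*

**Proof of Lemma 7.** Only random $\Omega$ needs an argument. Bernstein's inequality and a union bound give, for all possible cells $Q$ at level $L$,

$$|(\operatorname{Av}_\Omega-\operatorname{Av})[\mathbf 1_Qe^{i\Theta}]|\le\eta\operatorname{Av}\mathbf 1_Q+C_\eta\frac{s\log^2n}{L^2m}.$$

Use Lemma 4 with $\pi=(\operatorname{Av}+\operatorname{Av}_\Omega)/2$, and sum over the $O(\log n)$ cells with weights $O(L^2)$. The total is at most $C\eta\|\mathbf P\|^2+o(1)$.

Taking $\xi=0$ and using Lemma 4(i) gives $\|\mathbf H\|_{L^2(\pi)}\le C+C\eta\|\mathbf H\|_{L^2(\pi)}$. So these norms are bounded. Now let $\eta\to0$. □

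Let $\Lambda\to\infty$ with $\Lambda\le s$. We name three kinds of bounded sequences.

- A real vector is *thin* if it has $O(s\Lambda^{-1/2})$ nonzero entries.
- A real vector is *tempered* if it is supported on $S$ and its entries are $O(\Lambda^{5/4}/\sqrt s)$.
- A complex $O(s)$-sparse vector is *detached* if it equals $g'+g''$, where both parts are bounded, $g'$ is $o(s)$-sparse, and $\max_\tau\|g''_{\tau S'}\|\to0$.

**Proposition 1.** *Along a typical sequence the following hold for both $\operatorname{Av}$ and $\operatorname{Av}_\Omega$, for almost every $\xi$. All vectors are bounded.*

*(P1) If $\mathbf h$ is $O(s\Lambda^{-1/4})$-sparse, and $\Psi$ is tame and vanishes for $|a|>2\Lambda^4$, then $\operatorname{Av}[\Psi(\mathbf H)(e^{i\Theta}-\kappa)]\to0$.*

*(P2) If $f$ is tempered, then $\operatorname{Av}[|F|^2\mathbf 1_{\{|F|>c\Lambda^{9/10}\}}]\to0$ for every $c>0$.*

*(P3) If $w,h$ are real, supported on $S$ and orthogonal to $x$, then $\operatorname{Av}[(e^{i\Theta}-\kappa)WH]\to0$ and $\operatorname{Av}[(e^{i\Theta}-\kappa)W\bar H]\to0$.*

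*(P4) If $w$ is real and supported on $S$, $\langle w,x\rangle\to0$, $\|w\|_\infty=O(\Lambda^{1/8}/\sqrt s)$ and $h$ is thin, then $\operatorname{Av}[(e^{i\Theta}-\kappa)WH]\to0$.*

*(P5) If $f$ is complex and supported on $S'$, $\|f\|_\infty=O(1/\sqrt s)$ and $g$ is detached, then*

$$\operatorname{Av}e^{i\operatorname{Re}(F+G)}-e^{-\|f\|^2/4}\operatorname{Av}e^{i\operatorname{Re}G}\to0 .$$

**Proof of Proposition 1.** By Lemma 7, with a continuous cutoff in (P2), it suffices to treat $\operatorname{Av}$. In (P1), (P3) and (P4), use Lemma 5 with $\vartheta_j=\tilde x_j\operatorname{Re}(\bar\xi\chi_j)$ and $\sigma^2=|\xi|^2\|\tilde x\|^2/2$. By Lemma 1(iii), uniformly on $\mathbb G^*$, the error in (4) tends to zero and $\Pi\to\kappa$.

*(P1).* Replace $\mathbf H$ by $\mathbf P$, with $k\asymp s\Lambda^{-1/4}$. Only $O(\log\Lambda)$ cells matter. For a cell $Q$ at level $L$,

$$\operatorname{Av}[\mathbf 1_Q\Theta_Be^{2ir\Theta_{B^c}}]=\sum_{j\in B}\tilde x_ju_j,\qquad u_j=\operatorname{Av}[\mathbf 1_Qe^{2ir\Theta_{B^c}}\operatorname{Re}(\bar\xi\chi_j)].$$

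Here $\|u\|\le|\xi|\,\|\mathbf 1_Q\|=O(1/L)$. As $Q$ varies, these vectors form a family of complexity $O(N_{k,L})$ that is determined outside $B$. By Lemma 3(ii), $L^2$ times the displayed sum is $O(\Lambda^{-1/8}\log^{3/2}\Lambda)$. Insert this in (4) and sum over the cells. The uniform errors are harmless, because $\sum_QL^2\operatorname{Av}\mathbf 1_Q=O(1)$.

*(P2).* Split $f$ according to whether $|f_j|\le\sqrt{\Lambda/s}$. It suffices to treat each part. We may thus assume that $f$ is $k$-sparse, with $k\asymp s$ or $k\asymp s/\Lambda$, and that $k\|f\|_\infty^2=O(\Lambda^{3/2})$.

Let $P$ be its approximation from Lemma 4. Take a level $L\asymp\Lambda^{9/10}$ with $2L\le c\Lambda^{9/10}$, and put $P_L=P\mathbf 1_{\{|P|\ge L\}}$. Apply Lemma 3(i), with $B=\mathbb G$, to the Fourier coefficients of the members of $\mathcal P_{k,L}$:

$$|\operatorname{Av}[F\bar P_L]|\le C\|f\|_\infty\sqrt k\,L^{-1}\log\Lambda+o(1)\to0 .$$

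The left side is $\|P_L\|^2+O(\eta)$. Since $|F|\mathbf 1_{\{|F|>2L\}}\le2|F-P|+|P_L|$, the claim follows as $\eta\to0$.

*(P3).* Put $\nu=\exp(-n|\xi|^2\operatorname{Var}(x_j)/2)$, so that $\nu\to\kappa^2$, and let $c_B(j)=\operatorname{Av}[(V_B-\nu)\chi_j]$. Then

$$\sum_j|c_B(j)|^4=\frac1{n^3}\sum_{\omega_1+\omega_2=\omega_3+\omega_4}\ \prod_{i=1,2}(V_B(\omega_i)-\nu)\prod_{i=3,4}\overline{(V_B(\omega_i)-\nu)} .$$

For all but $O(n^2)$ quadruples, no two frequencies agree up to sign. The four sums $\Theta_{B^c}(\omega_i)$ are then uncorrelated, as functions of $(x,B)$. Expand the product and apply Lindeberg's third-moment bound to each characteristic function. This shows that the expectation of the display is $O(s^{-1/2})$. Hence $\max_j|c_B(j)|\le\log^{-2}n$ with high probability.

The matrices $(c_B(j\pm j'))_{j,j'}$ have norm at most $2$ and are determined outside $B$. By Lemma 2, the norms of their compressions to $S\cap B$, averaged over $B$ and $\xi$, tend to zero along a typical sequence. So, along a subsequence and for almost every $\xi$,

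$$\mathbb E_B\operatorname{Av}[(V_B-\nu)W_BH_B]\to0,\qquad \mathbb E_B\max_j|c_B(j)|\to0.\tag{6}$$

Put $W^\circ=\sum_jw_j\chi_j(1-i\tan\vartheta_j)$, and define $H^\circ$ likewise. We have

$$\sum_jw_j\chi_j\vartheta_j=\tfrac12\xi\langle w,\tilde x\rangle+\tfrac12\bar\xi\sum_jw_j\tilde x_j\chi_{2j}.$$

Since $\|\tilde x\|_\infty\to0$ and $\langle w,\tilde x\rangle\to0$, it follows that $\|W^\circ-W\|\to0$. The same holds for $H$. By (3), the first quantity in (6) equals

$$\tfrac14\operatorname{Av}[e^{i\Theta}\Pi W^\circ H^\circ-\nu WH]+\tfrac14\sum_jw_jh_j\operatorname{Av}[(e^{i\Theta}\Pi-\nu)\chi_{2j}]+o(1).$$

The sum over $j$ tends to zero by (6), because $e^{i\Theta}\Pi=\mathbb E_BV_B$. What remains is $\frac\kappa4\operatorname{Av}[(e^{i\Theta}-\kappa)WH]+o(1)$. For $W\bar H$, replace $\chi_j$ by $\chi_{-j}$ in the second factor throughout.

*(P4).* By (3) and $\|W^\circ-W\|\to0$,

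$$\mathbb E_B\operatorname{Av}[V_BW_BH]=\tfrac\kappa2\operatorname{Av}[e^{i\Theta}WH]+o(1).$$

Let $k\asymp s\Lambda^{-1/2}$. An $\eta$-net of the bounded $k$-sparse vectors $h$ has complexity $O(k)$. Apply Lemma 3(i) to the vectors $(\operatorname{Av}[V_BH\chi_j])_j$. The left side is then $O(\|w\|_\infty\sqrt{k\log\Lambda})+O(\eta)+o(1)$, so it tends to zero. Also $|\operatorname{Av}[WH]|\le\|w\|_\infty\|h\|_1+o(1)\to0$.

*(P5).* Use (4) with $\vartheta_j=\operatorname{Re}(f_j\chi_j)$ and $\sigma^2=\|f\|^2/2$. The error tends to zero in $L^1$, because $\|\sum f_j^2\chi_{2j}\|\to0$. It remains to show that $\operatorname{Av}[V\operatorname{Re}F_B]\to0$, uniformly in $r$ and nonexceptional $B$, where

$$V=\exp\big(i\operatorname{Re}(G+2rF_{B^c})\big).$$

Put $u(V)=(\operatorname{Av}[V\chi_j])_{j\in S'\cap B}$. We claim that, for every small $\varepsilon>0$, this vector is within $o(1)$ of a vector with $C\varepsilon s\log(1/\varepsilon)$ nonzero entries, where $C$ is independent of $\varepsilon$. The same claim applies to $\bar V$. Since $\|f\|_\infty=O(1/\sqrt s)$, the average in question is then $O(\sqrt{\varepsilon\log(1/\varepsilon)})+o(1)$, which suffices.

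First let $g$ be bounded and $\varepsilon s$-sparse. Then $g+2rf_{B^c}$ is supported on $S'\setminus B$ and $\varepsilon s$ further sites. An $\eta$-net of such vectors is determined outside $B$. Its log-cardinality is at most $\varepsilon s\log(en/\varepsilon s)+O(s)$. As $n/s\to\infty$, its complexity is eventually at most $2\varepsilon s$. Lemma 3(i) proves the claim in this case.

In general write $g=g'+g''$, and note that $\|g''\|_\infty\to0$. Let $R$ contain each site of $\operatorname{supp}g''$ independently with a small fixed probability $q$. Choose $q$ so that $g'+g''_R/q$ is $\varepsilon s$-sparse with probability tending to one. Let $V_R$ be $V$ with $g''$ replaced by $g''_R/q$. Expanding the product over sites gives, in $L^2$,

$$\mathbb E_RV_R=\kappa'V+o(1),\qquad \kappa'=\exp\big(-(q^{-1}-1)\|g''\|^2/4\big).$$

The constant $\kappa'$ is bounded away from zero. Changing the status of one site $a$ multiplies $V_R$ by $1\pm iq^{-1}\operatorname{Re}(g''_a\chi_a)+O(|g''_a|^2)$. With $c_R(j)=\operatorname{Av}[V_R\chi_j]$, the Efron–Stein inequality bounds the total variance of $u(V_R)$ by

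$$C_q\,\mathbb E_R\sum_a\Big(|g''_a|^2\sum_{j\in S'}\big(|c_R(j+a)|^2+|c_R(j-a)|^2\big)+|g''_a|^4\Big)\le C_q\max_\tau\|g''_{\tau S'}\|^2\to0 .$$

Here we used $\sum_j|c_R(j)|^2\le1$. Thus $u(V)=u(V_R)/\kappa'+o(1)$ for some $R$ covered by the first case. □

### 3.2. Local Convergence

In this subsection $\operatorname{Av}$ means $\operatorname{Av}_\Omega$. Let $\lambda\to0$ and $\Lambda=\min(1/\lambda,s)$, and put

$$\Delta(h)=\lambda^{-1}A^T\big(|Ax|\odot\operatorname{sgn}(A(x+\lambda h))-Ax\big).$$

The factor $1/2$ below is a uniform version of Luzzati's rule [7].

**Proposition 2.** *Let $h$ be real and bounded, with $h_{S^c}$ thin.*

*(i) If $w$ is tempered, then $\langle w,\Delta(h)\rangle=\frac12(\langle w,h\rangle-\langle w,x\rangle\langle h,x\rangle)+o(1)$.*

*(ii) If $h=h'+h''$ with $h'$ tempered and $h''$ thin, and $w$ is thin, then*

$$\langle w,\Delta(h)\rangle\le\tfrac12\langle w,h'\rangle+2^{-1/2}\|w\|\|h''\|+o(1).$$

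**Proof of Proposition 2.** *Step 1.* Let $w$ be bounded and supported on $S$. Write it as a multiple of $x$ plus an orthogonal part. Then (P3), Lévy's continuity theorem and Lemma 1(iv) give

$$\lim_{\delta\to0}\limsup\operatorname{Av}[|W|^2\mathbf 1_{\{|X|\notin[\delta,1/\delta]\}}]=0.\tag{7}$$

Put $\mathcal B(w,h)=\operatorname{Av}[\operatorname{sgn}(X)^2\,\overline{WH}]$. We claim that, for tempered $w$,

$$\mathcal B(w,h)=\langle w,x\rangle\langle h,x\rangle+o(1).\tag{8}$$

We use one observation repeatedly. Suppose that $w$ is supported on $S$ and $\operatorname{Av}[(e^{i\Theta}-\kappa)WH]\to0$ for almost every $\xi$. By (7) and Cauchy–Schwarz, the images under $X$ of the complex measures $WH\,d\!\operatorname{Av}$ are tight and put vanishing mass near $0$. They converge to a multiple of $\gamma$. Hence $\mathcal B(w,h)\to0$.

Next, $\operatorname{sgn}(X)^2\bar X=X$, so $\mathcal B(x,h)=\langle x,h\rangle+o(1)$. With (P3), this proves (8) for $h_S$.

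For $h_{S^c}$, let $w^\sharp$ consist of the entries of $w$ exceeding $\Lambda^{1/8}/\sqrt s$ in modulus. It is tempered and $O(s\Lambda^{-1/4})$-sparse. So the observation applies to it by (P1). The cutoff in (P1) costs $o(1)$ by (P2), since it affects a set of measure $O(\Lambda^{-8})$.

Removing from $x$ its entries above the same threshold gives a vector $x^\flat$ with $\|x-x^\flat\|\to0$. Thus $w-w^\sharp$ is a multiple of $x^\flat$ plus a vector to which (P4) applies. As $\langle x,h_{S^c}\rangle=0$, we obtain (8).

*Step 2.* Put

$$D(H)=\lambda^{-1}\big(|X|\operatorname{sgn}(X+\lambda H)-X\big),\qquad \ell(H)=\tfrac12\big(H-\operatorname{sgn}(X)^2\bar H\big).$$

Then $\langle w,\Delta(h)\rangle=\operatorname{Re}\operatorname{Av}[\bar WD(H)]$, and pointwise

$$|D(H)|\le2\min(|H|,|X|/\lambda),\qquad |D(H)-\ell(H)|\le C\lambda|H|^2/|X| .\tag{9}$$

Let $E_\delta$ be the set where $|X|\le\delta$ or $\lambda|H|\ge\delta^2$. In case (ii), also include the sets where $\lambda|H'|\ge\delta^2$ or $\lambda|H''|\ge\delta^2$. Apart from $\{|X|\le\delta\}$, this set has measure $O(\lambda^2)$, and $\Lambda^{9/5}\lambda^2\to0$. So (7) and (P2) give

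$$\lim_{\delta\to0}\limsup\operatorname{Av}[|F|^2\mathbf 1_{E_\delta}]=0\qquad\text{for tempered }f.\tag{10}$$

By (9), $|D(H)-\ell(H)|$ is at most $C\delta|H|$ off $E_\delta$ and at most $3|H|$ on it. Thus $D$ may be replaced by $\ell$ in (i), which then follows from (5) and (8).

*Step 3.* For (ii), put $\mathbf H=(H'',W)$ and $U=\{|\mathbf H|>\Lambda^4\}$. This set has measure $O(\Lambda^{-8})$, and it is empty if $\Lambda=s$. By Lemma 1(iv),

$$\lambda^{-2}\operatorname{Av}[|X|^2\mathbf 1_U]\to0.\tag{11}$$

Let $\psi:[0,\infty]\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Consider the image of the measure $|\mathbf H|^2\psi(|\mathbf H|/\Lambda^4)\,d\!\operatorname{Av}$ under

$$\omega\mapsto(\mathbf H/|\mathbf H|,\ \lambda|\mathbf H|,\ X)=:((a_1,a_2),r,X),\qquad r\in[0,\infty].$$

By (P1) and Lévy's theorem, along a subsequence these images converge weakly to a product $\pi\otimes\gamma$.

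The function $r^{-1}(|X|\operatorname{sgn}(X+ra_1)-X)$ is bounded by $2$. It extends to $r=0$ and $r=\infty$, and it is continuous off the null set $\{X=0\}\cup\{X=-ra_1\}$. By Lemma 6, its $\gamma$-mean has modulus at most $|a_1|/\sqrt2$. With (9) and (11), this gives

$$\operatorname{Re}\operatorname{Av}[\bar WD(H'')]\le2^{-1/2}\operatorname{Av}|WH''|+o(1)\le2^{-1/2}\|w\|\|h''\|+o(1).$$

It remains to show that $D(H)-D(H'')-\ell(H')\to0$ in $L^2$. Off $E_\delta$, it is at most $C\delta(|H'|+|H''|)$. On $E_\delta$, it is at most

$$(3+2/\eta)|H'|+4|H''|\mathbf 1_{\{|X+\lambda H''|\le\eta|X|\}},$$

because $|\operatorname{sgn}(a+b)-\operatorname{sgn}a|\le2|b|/|a|$. The first term is handled by (10).

On $U$, the second term is at most $8|X|/\lambda$, and (11) applies. Off $U$, its mean square has upper limit at most $16(\pi\otimes\gamma)\{|X+ra_1|\le\eta|X|\}$. This tends to zero with $\eta$. Let $\delta\to0$ and then $\eta\to0$.

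Finally, (8) and $\langle w,x\rangle\to0$ give $\operatorname{Re}\operatorname{Av}[\bar W\ell(H')]=\frac12\langle w,h'\rangle+o(1)$. □

**Theorem 1.** (Local convergence). *Let $\alpha>0$ and $\beta\ge0$. There are $c,\varepsilon,C>0$, depending only on $\alpha,\beta,\mu$, with the following property. In the model of Section 2.2 with $\log^{20}n\le s\le cn$, with high probability, Algorithm 1 satisfies*

$$\|x^t-x'\|\le C\Big((3/4)^t\big(\|x^0-x'\|+\|x^1-x'\|\big)+\|e\|\Big)\qquad\text{for all }t,$$

*simultaneously for all copies $x'$ of $x$, all $|S|$-sparse $x^0,x^1$ within distance $\varepsilon$ of $x'$, and all noise with $\|e\|\le\varepsilon$.*

**Proof of Theorem 1.** By symmetry take $x'=x$. By (5), for small $c$ the restricted isometry constant of order $4|S|$ is at most $1/2$ with high probability. We have $\|v^t-Ax\|\le2\|A(x^t-x)\|+\|e\|$. As in [20], the selection rule gives $\|x_{S\setminus S^{t+1}}\|\le\sqrt2\|(u^t-x)_{S\triangle S^{t+1}}\|$. Comparing $x^{t+1}$ with $x_{S^{t+1}}$ in the least-squares step yields

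$$\|x^{t+1}-x\|\le C\big(\|x^t-x\|+\|x^{t-1}-x\|+\|e\|\big).\tag{12}$$

Put $\lambda=\|x^0-x\|+\|x^1-x\|$. It suffices to find $T$ and $\varepsilon'$ such that, if $0<\lambda\le\varepsilon'$ and $\|e\|\le\varepsilon'\lambda$, then

$$\|x^T-x\|+\|x^{T+1}-x\|\le(3/4)^T\lambda .\tag{13}$$

Indeed, when $\|e\|>\varepsilon'\lambda$, (12) bounds the left side by $C_T\|e\|/\varepsilon'$. The theorem then follows by iterating in blocks of length $T$.

Take a typical sequence with $\lambda\to0$ and $\|e\|=o(\lambda)$, and put $h^t=(x^t-x)/\lambda$. We shall show that, for every fixed $T$,

$$\limsup\|h^T\|\le C2^{-T/2},\tag{14}$$

where $C$ depends only on $\alpha$ and $\beta$. Since $2^{-1/2}<3/4$, this proves (13) for large $T$.

*Exceptional sites.* By (12), the $h^t$ with $t\le T$ are bounded. The set $M_t=S\setminus S^t$ satisfies $\|x_{M_t}\|=O(\lambda)$. Lemma 1(ii) with $a=\Lambda^{-1/2}$ gives $|M_t|=O(s\Lambda^{-1/2})$. As $|S^t\setminus S|=|M_t|$, each $h^t_{S^c}$ is thin.

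Put $b^t=(\Delta(h^t)-\frac12(h^t-\langle h^t,x\rangle x))_S$. Let $I\subseteq S$ consist of the sites where some $|h^t_j|$ or $|b^t_j|$ with $t\le T$ exceeds $\Lambda^{5/4}/\sqrt s$. Then $|I|=O(s\Lambda^{-5/2})$. So $\|x_I\|=o(\lambda)$ by Lemma 1(i), with $I$ empty when $\Lambda=s$.

Put $S_*=S\setminus I$ and $a_t=\|h^t_{\mathbb G\setminus S_*}\|$. Proposition 2(i) with $w=b^t_{S_*}$ gives $\|b^t_{S_*}\|\to0$. Proposition 2(ii) gives $\|\Delta(h^t)_J\|\le a_t/\sqrt2+o(1)$ for every $J\subseteq\mathbb G\setminus S_*$ of size $O(s\Lambda^{-1/2})$.

*The recursion.* By (5) and the normal equations, $h^{t+1}=\Delta(h^t)+o(1)$ on $S^{t+1}$. On $M_{t+1}$ we have $h^{t+1}=-\bar x$, where $\bar x=x/\lambda$. Hence

$$a_{t+1}\le a_t/\sqrt2+o(1).\tag{15}$$

Put $\bar u^t=u^t/\lambda$. On any set of size $O(s)$,

$$\bar u^t=\bar x+h^t+\alpha(\Delta(h^t)-h^t)+\beta(h^t-h^{t-1})+o(1).$$

The selection rule and (15) therefore give

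$$\|\bar u^t_{M_{t+1}}\|\le\|\bar u^t_{S^{t+1}\setminus S}\|\le C2^{-t/2}+o(1).\tag{16}$$

Since $x$ has norm $o(1)$ on $I\cup M_{t+1}$, we also have $\langle h^{t+1},x\rangle=\frac12\langle h^t,x\rangle(1-\|x\|^2)+o(1)\to0$. So for $t\ge2$ and $j\in S_*$, up to error vectors of norm $o(1)$,

$$h^{t+1}_j=\begin{cases}h^t_j/2,&j\in S^{t+1},\\-\bar x_j,&j\in M_{t+1},\end{cases}\qquad \bar u^t_j=\bar x_j+(1-\tfrac\alpha2+\beta)h^t_j-\beta h^{t-1}_j .$$

*Discarded atoms.* Let $t\ge4$ and $j\in M_{t+1}\cap S_*$. Up to the same errors, there are four cases.

1. If $j\in S^i$ for all $3\le i\le t$, then $|\bar x_j|\le|\bar u^t_j|+C2^{-t}|h^2_j|$.
2. If $j\in S^t$ and $j$ was last absent at a time $i\ge3$, put $q=2^{i-t}\le1/2$. Then $\bar u^t_j=(1-q+\alpha q/2+\beta q)\bar x_j$, so $|\bar x_j|\le2|\bar u^t_j|$.
3. If $j\notin S^t\cup S^{t-1}$, then $\bar u^t_j=\alpha\bar x_j/2$.
4. If $j\in S^{t-1}\setminus S^t$, then $j\in M_t$, and case 1 or 2 applies at time $t-1$.

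By (16), $\|\bar x_{M_{t+1}\cap S_*}\|\le C2^{-t/2}+o(1)$. For $t<4$ this bound follows from (12). Following each coordinate back to its last absence,

$$\|h^T_{S_*}\|\le2^{2-T}\|h^2\|+\sum_{i=3}^T2^{i-T}\|\bar x_{M_i\cap S_*}\|+o(1)\le C2^{-T/2}+o(1).$$

Together with (15), this is (14). □

### 3.3. Convergence from Weak Correlation

For standard circular complex Gaussians $X,Z$ with real correlation $\rho$, the classical formula for the mean of $|X||Z|$ is

$$\varphi(\rho)=\frac\pi4\sum_{i\ge0}\binom{1/2}{i}^2\rho^{2i}.$$

Thus $\varphi\in C^1[-1,1]$, $\varphi(0)=\pi/4$, $\varphi(\pm1)=1$ and $\rho\varphi'(\rho)\ge\pi\rho^2/8$.

Call a real, bounded, $O(s)$-sparse sequence *spread* if, for every $\eta>0$, it is eventually within $\eta$ of a vector supported on $S'$ with entries $O_\eta(1/\sqrt s)$. The signal is spread by Lemma 1(i). Restrictions and bounded linear combinations of spread vectors are spread.

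**Proposition 3.** *Let $z$ be spread with norm bounded away from zero. Put $\hat z=z/\|z\|$ and $\rho=\langle\hat z,x\rangle/\|x\|$. For every real, bounded, $O(s)$-sparse $w$,*

$$\langle w,A^T(|Ax|\odot\operatorname{sgn}(Az))\rangle=\big\langle w,\ \varphi'(\rho)x+(\varphi(\rho)-\rho\varphi'(\rho))\hat z\big\rangle+o(1).\tag{17}$$

**Proof of Proposition 3.** We first decompose $w$, in the manner of concentration compactness. Let $w^1$ be the restriction of $w$ to a set $\tau_1S'$ on which it has the largest norm. Repeat with the remainder to obtain $w^2,w^3,\dots$. Along a subsequence each $\|w^i\|$ converges.

Choose $r_n\to\infty$ so slowly that $\sum_{i\le r_n}\|w^i\|^2\to\sum_i\lim\|w^i\|^2$. After $r_n$ steps, the remainder has norm at most $\|w\|/\sqrt{r_n}$ on every $\tau S'$. So it is detached.

Fix $\eta>0$, and choose $r$ so that the pieces with $r<i\le r_n$ have total norm at most $\eta+o(1)$. Along a subsequence, each of the first $r$ pieces splits into a part with entries $O(1/\sqrt s)$, an $o(s)$-sparse part, and a part of norm at most $\eta/r$. To see this, cut at a large fixed multiple of $1/\sqrt s$ and at a slowly growing one. Thus

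$$w=\sum_{i\le r}\tau_if^i+g+w',\qquad\limsup\|w'\|\le2\eta .$$

Here $g$ is detached, and the $f^i$ are supported on $S'$ with entries $O(1/\sqrt s)$. If $\tau_i(j)=a_i\pm j$, the transform of $\tau_if^i$ is $\chi_{a_i}F^i$ or $\chi_{a_i}\overline{F^i}$.

Apply (P5) to complex linear combinations. Along a subsequence, $(X,Z,F^1,\dots,F^r)$ converges in law under $\operatorname{Av}_\Omega$ to a circular Gaussian vector whose covariances are the limiting inner products. This vector is independent of the limit of $(\chi_{a_1},\dots,\chi_{a_r},G)$. By (5), second moments converge, so $|X|^2$ and $|Z|^2$ are uniformly integrable.

Put $Y=|X|\operatorname{sgn}Z-\varphi'X-(\varphi-\rho\varphi')\hat Z$. We compute the limit of $\operatorname{Re}\operatorname{Av}_\Omega[Y\bar W]$ term by term.

- The term $g$ contributes zero, because $Y$ has mean zero.
- A nontrivial translation contributes zero, because $\chi_{a_i}$ has limiting mean zero.
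- A reflection contributes zero, because $YF^i$ has mean zero by rotation invariance.
- The identity contributes zero. Indeed, in the Gaussian limit, $\operatorname{Re}\mathbb E[|X|\operatorname{sgn}(Z)\overline{F^i}]$ is the derivative of $\mathbb E|X||Z|=\|z\|\varphi(\rho)$ in the direction $f^i$. The gradient of this function is the vector on the right of (17).

The term $w'$ contributes $O(\eta)$. Let $\eta\to0$ and use (5). □

**Theorem 2.** (Weakly correlated starts). *Let $\theta\in(0,1)$ and $K\ge1$. Assume that $\alpha>0$, $\beta\ge0$ and $\alpha+\beta<\sqrt\alpha$, or that $(\alpha,\beta)=(1,0)$. There are $c,\varepsilon,C>0$, depending only on $\theta,K,\alpha,\beta,\mu$, with the following property. In the model of Section 2.2 with $\log^{20}n\le s\le cn$, with high probability, Algorithm 1 satisfies*

$$\min_\pm\|x^t\mp x\|\le C\big((3/4)^t+\|e\|\big)\qquad\text{for all }t,$$

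*simultaneously for all $\|e\|\le\varepsilon$ and all $|S|$-sparse starts $x^1=x^0$ with*

$$\operatorname{supp}x^0\subseteq S\cup S_0,\qquad\|x^0\|_\infty\le K/\sqrt s,\qquad\|x^0\|=\tfrac\pi4\|y\|,\qquad|\langle x^0,x\rangle|\ge\theta .$$

**Proof of Theorem 2.** Take a typical sequence with $\|e\|\to0$, and fix $T$. By (12), the iterates up to time $T+1$ are bounded. We show that, for large $T$, one of them enters the ball of Theorem 1.

*Descent.* We use the usual energy for inertial methods (see [21]). Put $\mathcal L(z)=\||Az|-|Ax|\|^2$. At step $t$ write

$$z=x^t,\quad g=A^T(v^t-Az),\quad w=u^t_{S^{t+1}},\quad q_0=z-x^{t-1},\quad q=w-z,\quad q_1=x^{t+1}-w .$$

Since $w$ is a best $|S|$-sparse approximation of $u^t$, the maximum

$$\Gamma_t=\max_{\|z'\|_0\le|S|}\big(2\langle z'-z,\alpha g+\beta q_0\rangle-\|z'-z\|^2\big)\ge0\tag{18}$$

is attained at $z'=w$. The least-squares step and (5) give

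$$\begin{aligned}
\mathcal L(x^{t+1})&\le\|Aw-v^t\|^2-\|Aq_1\|^2+o(1)\\
&=\mathcal L(z)-2\langle q,g\rangle+\|q\|^2-\|q_1\|^2+o(1)\\
&=\mathcal L(z)-\frac{\Gamma_t}\alpha-\Big(\frac1\alpha-1\Big)\|q\|^2-\|q_1\|^2+\frac{2\beta}\alpha\langle q,q_0\rangle+o(1).
\end{aligned}$$

Put $\varkappa=1-\sqrt\alpha$ and $\mathcal E_t=\mathcal L(x^t)+\varkappa\|x^t-x^{t-1}\|^2$. For $\alpha<1$, convexity gives $\varkappa\|q+q_1\|^2\le\varkappa\|q\|^2/\sqrt\alpha+\|q_1\|^2$. Also $1/\alpha-1-\varkappa/\sqrt\alpha=\varkappa/\alpha$. Completing the square in $q$ yields

$$\mathcal E_{t+1}\le\mathcal E_t-\frac{\Gamma_t}\alpha-\Big(\varkappa-\frac{\beta^2}{\alpha\varkappa}\Big)\|q_0\|^2+o(1).$$

The bracket is positive exactly when $\beta<\sqrt\alpha-\alpha$. For $(\alpha,\beta)=(1,0)$, the previous display applies directly. In both cases there is $c_1>0$ with

$$\mathcal E_{t+1}\le\mathcal E_t-c_1(\Gamma_t+\beta^2\|q_0\|^2)+o(1).\tag{19}$$

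*The correlation persists.* For spread $z$, (17) with $w=z$ gives

$$\mathcal L(z)=1+\|z\|^2-2\|z\|\varphi(\rho)+o(1)\ge1-\varphi(\rho)^2+o(1).$$

Therefore $\mathcal E_1\le1-\pi^2/16-c_2+o(1)$, where $c_2=\frac\pi2(\varphi(\theta)-\frac\pi4)>0$. By (19), the same bound holds for every $\mathcal L(x^t)$ with $t\le T$. Since $\mathcal L(z)\ge(1-\|z\|)^2+o(1)$, the norms of the iterates stay in $[1/3,2]$.

The normal equations give $x^{t+1}=(A^Tv^t)_{S^{t+1}}+o(1)$. By (17) and induction, every iterate is spread. The bound on $\mathcal L$ then gives $|\rho_t|\ge\theta'$, where $\theta'>0$ depends only on $\theta$.

*Approximate fixed points.* By (19), some $t\le T$ has $\Gamma_t+\beta^2\|q_0\|^2\le C/T$. Write $\approx$ for equality up to a norm error whose upper limit tends to zero as $T\to\infty$, at a rate depending only on $\theta,\alpha,\beta$. By (17), on sets of size $O(s)$,

$$g=\varphi'(\rho)(x-\rho\hat z)+(\varphi(\rho)-\|z\|)\hat z+o(1).$$

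Testing (18) with $z'=z+\alpha g_{S^t}$ gives $g_{S^t}\approx0$. Its component along $\hat z$ gives $\|z\|\approx\varphi(\rho)$. As $|\varphi'(\rho)|\ge\pi\theta'/8$, it follows that $x_{S^t}\approx\rho\hat z$. In particular $z_{S^c}\approx0$.

Now test (18) with $z'=(z+\alpha g)_S$. This gives $g_S\approx0$, hence $x\approx\rho\hat z$. Thus $|\rho|\approx1$, $\|z\|\approx1$ and $x^t\approx\pm x$.

If $\beta>0$, then also $x^{t-1}\approx x^t$. If $\beta=0$, the previous iterate plays no role. For large $T$, Theorem 1 therefore applies from time $t$ onward, and (12) covers the earlier times. □

Some restriction on the false atoms is natural. A start that is symmetric under a reflection cannot favor $x$ over its mirror image. This is the twin-image problem of [22].

## 4. Conclusions

For random signals of small constant density, SPR-HBHTP has a dimension-free basin of attraction and a dimension-free linear rate on unmasked Fourier magnitudes. This holds for every step size and momentum, including the pair $(2,0.7)$ used in [4]. In the parameter range of Theorem 2, the basin also contains the trial structures described there, however small their fixed correlation with the signal. No resampling is used, and the noise may be adversarial.

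Three limitations remain. The constants come from a compactness argument and are not explicit. Theorem 2 does not cover $(2,0.7)$. Finally, neither theorem produces a correlated start from the data. The benchmarks of [23] suggest that the cost of recovery without one grows exponentially in $s^2/n$.
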